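# A short convergence proof for the Kusuoka–Lyons–Victoir particle filter, with a corrected rate for its resampling variant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Crisan and Ortiz-Latorre proposed two particle filters that combine cubature on Wiener space with the tree based branching algorithm (TBBA). For both they stated the error bound $C(N^{-1/2}+n^{-1})$, where $N$ is the number of particles and $n$ the number of time steps. We give a short proof of this bound for the first filter. We assume a cubature formula of degree at least three, vector fields in $C_b^\infty$, and sensor and test functions in $C_b^4$. The time discretisation error and the cubature error are estimated together, by comparing Wiener chaos kernels. For the second filter, which resamples with the likelihood weights at every step, we show by counterexample that the stated bound is false. Under the same assumptions we prove the bound $C((n/N)^{1/2}+n^{-1})$, and we show that its first term is attained for one choice of the TBBA trees.

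**Keywords:** Cubature on Wiener space; particle filters; TBBA; Wiener chaos

## 1 Introduction

Stochastic filtering is concerned with recovering a signal $X$ from a noisy observation process $Y$. The object to be computed is $\pi_T$, the conditional law of $X_T$ given the observations up to time $T$. It is seldom available in closed form. A numerical method has to discretise the likelihood of the observations, approximate the law of the signal, and keep the amount of computation bounded.

Each of these tasks has its own literature. Picard [15] proved that freezing the sensor function on a grid of $n$ steps produces an error of order $1/n$. Later treatments of this theorem and its extensions [8, 10, 17] use Malliavin calculus. The law of the signal can be approximated by the cubature method of Kusuoka [12] and Lyons and Victoir [14], known as the KLV method, whose error in the filtering problem was estimated by Crisan and Ghazali [4]. The resulting tree grows exponentially, and the TBBA of Crisan and Lyons [6] prunes it to $N$ particles.

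Crisan and Ortiz-Latorre [7] assembled these ingredients into two particle filters. The first, $\tilde\pi_T^{n,N}$, prunes according to the cubature weights. The second, $\hat\pi_T^{n,N}$, also uses the likelihood weights. Their main result, Theorem 6.7, states that both have mean error at most

$$C\left(\frac1{\sqrt N}+\frac1n\right),\tag{1.1}$$

with $C$ independent of $n$ and $N$, for test functions in $C_b^{m+2}$, where $m$ is the degree of the cubature formula. Their proof quotes the theorems of Picard and of Crisan and Ghazali. It requires $m\ge3$ and a smooth bounded sensor function, although these conditions are not repeated in the statement. All references to [7] are to the version dated 18 February 2013.

In this paper we prove (1.1) for the first filter without using either quoted theorem. We assume $m\geq3$ and vector fields in $C_b^\infty$, and we need only four bounded derivatives of the sensor and test functions. The exact filter and its cubature approximation are both averages of stochastic exponentials of $Y$, so their Wiener chaos kernels are explicit deterministic functions. An ordinary weak error estimate shows that the kernels of order $r$ differ by at most $C^{r+1}/n$, and Parseval's identity sums these bounds. This one comparison replaces both theorems.

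**The assertion of [7] about the second filter is false, so we do not prove it.** The induction in the proof of [7, Theorem 6.4] returns a larger bound than it assumes, and the extra terms accumulate over the $n$ steps. Under the assumptions above, we prove the bound with $(n/N)^{1/2}$ in place of $N^{-1/2}$. This gives (1.1) whenever $N\ge n^3$. We then show that $(n/N)^{1/2}$ is attained for one choice of the TBBA trees, which [7] leaves free. Finally, we give models in which (1.1) fails for every choice of the trees.

Several of the ideas are borrowed. The multiple integral expansion of the filter is classical; see Mitter and Ocone [M]. Lototsky, Mikulevicius and Rozovskii [13] used Wiener chaos to construct and analyse numerical filters. We are not aware of an earlier kernel by kernel comparison for the present scheme. The telescoping argument for weak errors is standard [16], as is the martingale decomposition of a particle error [9]. The properties of the TBBA are known [1, Proposition 9.3], and we include a short proof. For the cost of frequent resampling in other algorithms, see [2, 3, 19]. Finer information on Picard's error can be found in [5].

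Section 2 fixes the notation and states the three textbook facts on which the convergence proof rests. Sections 3 and 4 treat the cubature approximation of the signal and of the filter. Section 5 deals with the TBBA, and Section 6 contains the main result. The counterexamples are in Section 7, which the convergence proof does not use.

## 2 Notation and preliminaries

We write $C_b^4$ for the space of functions with bounded continuous derivatives of orders $0$ to $4$, and $\|f\|_{\infty,4}$ for the sum of the supremum norms of these derivatives. The integer and fractional parts of $a$ are $[a]$ and $\{a\}$. We fix $T>0$ and put $\delta\triangleq T/n$ and $t_j\triangleq j\delta$. Unless stated otherwise, constants depend only on $T$, the vector fields, the sensor function and the cubature formula.

### 2.1 The filtering problem

Let $V_0,\dots,V_p\in C_b^\infty(\mathbb R^d;\mathbb R^d)$ and $h\in C_b^4(\mathbb R^d;\mathbb R^k)$, and put $H\triangleq\sup|h|^2$. The signal and the observation satisfy

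$$dX_t=V_0(X_t)\,dt+\sum_{l=1}^pV_l(X_t)\circ dB^l_t,\quad X_0=x,\qquad Y_t=\int_0^th(X_s)\,ds+W_t,$$

where $B$ and $W$ are independent Brownian motions. The signal has generator $L=V_0+\frac12\sum_{l\geq1}V_l^2$ and semigroup $P_s$. Differentiation of the stochastic flow [11, Section 4.6] gives

$$\|P_sf\|_{\infty,4}\le C\|f\|_{\infty,4},\qquad 0\le s\le T.\tag{2.1}$$

As in [7], errors are measured under the reference probability $\tilde{\mathbb P}$. Under it, $X$ keeps its law and $Y$ is a Brownian motion independent of $X$. The symbols $\mathbb E$ and $\|\cdot\|_2$ refer to $\tilde{\mathbb P}$, and $\mathcal Y_T$ is the $\sigma$-algebra generated by $Y$ on $[0,T]$. Set

$$\mathcal E(g)\triangleq\exp\left(\int_0^Tg_s\cdot dY_s-\frac12\int_0^T|g_s|^2ds\right).$$

The Kallianpur–Striebel formula [1, Chapter 3] reads

$$\pi_T(\varphi)=\frac{\rho_T(\varphi)}{\rho_T(\mathbf 1)},\qquad \rho_T(\varphi)\triangleq\mathbb E\big[\varphi(X_T)\,\mathcal E(h(X))\,\big|\,\mathcal Y_T\big].\tag{2.2}$$

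For bounded deterministic $g$, the exponent in $\mathcal E(g)$ is Gaussian, so

$$\mathbb E[\mathcal E(g)^2]=e^{\int_0^T|g_s|^2ds},\qquad \mathbb E[\mathcal E(g)^{-2}]=e^{3\int_0^T|g_s|^2ds}.\tag{2.3}$$

### 2.2 Wiener chaos

By the Wiener–Itô theorem [N, Section 1.1], every $F\in L^2(\mathcal Y_T)$ is an orthogonal sum of iterated integrals with deterministic kernels $F^i$:

$$F=\sum_{r\ge0}\sum_{i\in\{1,\dots,k\}^r}\int_{0<s_1<\dots<s_r<T}F^i(s)\,dY^{i_1}_{s_1}\cdots dY^{i_r}_{s_r},\qquad \|F\|_2^2=\sum_{r,i}\int|F^i(s)|^2ds.\tag{2.4}$$

For bounded deterministic $g$, the kernels of $\mathcal E(g)$ are $g^{i_1}_{s_1}\cdots g^{i_r}_{s_r}$.

## 3 The cubature approximation of the signal

For a multi-index $\alpha$ with entries in $\{0,\dots,p\}$, the degree $\|\alpha\|$ is its length plus its number of zeros. Write $V_\alpha$ for the corresponding composition of vector fields, and $J_\alpha(\omega)$ for the corresponding iterated integral of a path $\omega:[0,1]\to\mathbb R^{p+1}$.

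A cubature formula of degree $m$ consists of probabilities $\lambda_1,\dots,\lambda_{c_m}>0$ and continuous paths $\omega_1,\dots,\omega_{c_m}$ of bounded variation such that

$$\sum_i\lambda_iJ_\alpha(\omega_i)=\mathbb E[J_\alpha(B)],\qquad\|\alpha\|\le m.$$

Here $B^0_t=t$ and the Brownian integrals are of Stratonovich type. We fix such a formula with $m\ge3$. Let $\Phi_i(y)$ be the value at time $1$ of the solution of

$$dz=\delta V_0(z)\,d\omega_i^0+\sqrt\delta\sum_{l=1}^pV_l(z)\,d\omega_i^l,\qquad z_0=y.$$

One cubature step is the Markov operator $Qf\triangleq\sum_i\lambda_i\,f\circ\Phi_i$.

**Lemma 3.1** *Let $f\in C_b^4$, $0\le s\le T$ and $0\le j\le n$, with $|s-t_j|\le\delta$. Then*

$$\|P_sf-Q^jf\|_\infty\le C\delta\|f\|_{\infty,4}.$$

**Proof.** Apply the fundamental theorem of calculus to $f(z)$, and again to each integrand $V_\alpha f(z)$ with $\|\alpha\|\le3$. The integrals left over have degree $4$ or $5$ and length at most $4$. Hence, uniformly in space,

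$$f\circ\Phi_i=\sum_{\|\alpha\|\le3}\delta^{\|\alpha\|/2}J_\alpha(\omega_i)\,V_\alpha f+O(\delta^2\|f\|_{\infty,4}).$$

We have $\mathbb E[J_{(0)}(B)]=1$ and $\mathbb E[J_{(l,l)}(B)]=\frac12$ for $l\geq1$. For all other non-empty $\alpha$ of degree at most $3$, the mean vanishes by symmetry. Thus

$$Qf=f+\delta Lf+O(\delta^2\|f\|_{\infty,4}).$$

Dynkin's formula, used twice, gives the same expansion for $P_\delta f$. Since $Q$ contracts the supremum norm, the identity

$$P_{t_j}-Q^j=\sum_{l=0}^{j-1}Q^l(P_\delta-Q)P_{t_{j-1-l}}$$

and (2.1) give $\|P_{t_j}f-Q^jf\|_\infty\le Cj\delta^2\|f\|_{\infty,4}$. It remains to note that $j\delta\le T$ and $\|P_sf-P_{t_j}f\|_\infty\le\delta\|Lf\|_\infty$. ■

## 4 The cubature approximation of the filter

The nodes at level $j$ of the cubature tree are the words $\beta\in\mathcal B^j\triangleq\{1,\dots,c_m\}^j$. We write $\beta[l]$ for the first $l$ letters of $\beta$, and $\beta-$ for its parent. The position and the cubature weight of a node are

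$$x_\varnothing\triangleq x,\qquad x_\beta\triangleq\Phi_{\beta_j}(x_{\beta-}),\qquad\lambda_\beta\triangleq\lambda_{\beta_1}\cdots\lambda_{\beta_j}.$$

With $\Delta_j\triangleq Y_{t_{j+1}}-Y_{t_j}$, the filtering weights are

$$w_j(y)\triangleq\exp\left(h(y)\cdot\Delta_j-\tfrac\delta2|h(y)|^2\right),\qquad Z_\beta\triangleq\prod_{j=0}^{n-1}w_j(x_{\beta[j]}),\quad\beta\in\mathcal B^n.$$

The cubature approximation of $\rho_T$ is

$$\bar\rho_T^n(\varphi)\triangleq\sum_{\beta\in\mathcal B^n}\lambda_\beta Z_\beta\,\varphi(x_\beta).$$

Observe that $Z_\beta=\mathcal E(g)$ for the deterministic step function $g$ that equals $h(x_{\beta[j]})$ on $[t_j,t_{j+1})$.

**Theorem 4.1** *For all $\varphi\in C_b^4$,*

$$\|\rho_T(\varphi)-\bar\rho_T^n(\varphi)\|_2\le\frac Cn\|\varphi\|_{\infty,4}.$$

**Proof.** Since $X$ is independent of $Y$, both random variables are $L^2$-valued averages of exponentials $\mathcal E(g)$ with deterministic $g$. Their kernels are the corresponding averages of $g^{i_1}_{s_1}\cdots g^{i_r}_{s_r}$.

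Fix $i$ and $0=s_0<s_1<\dots<s_r<s_{r+1}=T$, and put

$$A_l\triangleq P_{s_{l+1}-s_l},\qquad \bar A_l\triangleq Q^{[s_{l+1}/\delta]-[s_l/\delta]}.$$

By the Markov property, the kernels of $\rho_T(\varphi)$ and $\bar\rho^n_T(\varphi)$ are, respectively,

$$A_0h^{i_1}A_1\cdots h^{i_r}A_r\varphi(x)\qquad\text{and}\qquad\bar A_0h^{i_1}\bar A_1\cdots h^{i_r}\bar A_r\varphi(x),$$

where each $h^{i_l}$ acts by multiplication. Their difference is

$$\sum_{l=0}^r\bar A_0h^{i_1}\cdots\bar A_{l-1}h^{i_l}\,(A_l-\bar A_l)\,h^{i_{l+1}}A_{l+1}\cdots h^{i_r}A_r\varphi(x).$$

For a suitable constant $K\ge1$, the factors are bounded as follows.

- Each factor to the right of $A_l-\bar A_l$ has norm at most $K$ on $C_b^4$, by (2.1) and the product rule.
- The factor $A_l-\bar A_l$ has norm at most $K\delta$ from $C_b^4$ to $C_b$, by Lemma 3.1.
- Each factor to the left has norm at most $K$ on $C_b$.

The kernels therefore differ by at most $(r+1)K^{2r+1}\delta\|\varphi\|_{\infty,4}$. The simplex has volume $T^r/r!$, so (2.4) gives

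$$\|\rho_T(\varphi)-\bar\rho_T^n(\varphi)\|_2^2\le\delta^2\|\varphi\|_{\infty,4}^2\sum_{r\ge0}(r+1)^2K^{4r+2}\frac{(kT)^r}{r!}.$$

The series converges. ■

## 5 Controlling the number of particles

Let $(\gamma_i)$ be a probability vector on a finite set of sites, and take any binary tree whose leaves are these sites. For a node $z$, let $a_z$ be $N$ times the total weight of the leaves below $z$. The TBBA assigns a count $\xi_z$ to each node, starting with $N$ at the root.

If $z$ has children $u$ and $v$, put

$$e\triangleq[a_z]-[a_u]-[a_v]\in\{0,1\},\qquad b_u\triangleq[a_u]+e,\qquad b_v\triangleq[a_v]+e.$$

The children first receive $b_u$ and $b_v$. An independent coin then adds the whole remainder $\xi_z-b_u-b_v$ to one of them. It chooses $u$ with probability

$$\theta\triangleq\frac{a_u-b_u}{(a_u-b_u)+(a_v-b_v)},\qquad 0/0\triangleq0.$$

The two terms in the denominator have the same sign, so $\theta\in[0,1]$. The values $e=0$ and $e=1$ are Cases 1 and 2 of [7, Section 5].

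**Lemma 5.1** *The counts at the leaves sum to $N$, have means $N\gamma_i$, and have non-positive covariances. For all $y_i\ge0$,*

$$\operatorname{Var}\Big(\sum_i\xi_iy_i\Big)\le N\sum_i\gamma_iy_i^2.\tag{5.1}$$

**Proof.** Each split preserves the total. By induction from the root, $\xi_z\in\{[a_z],[a_z]+1\}$ and $\mathbb E[\xi_z]=a_z$. Indeed, the remainder lies in $\{0,1\}$ if $e=0$ and in $\{-1,0\}$ if $e=1$, and the choice of $\theta$ gives the children the right means. In particular,

$$\operatorname{Var}(\xi_i)=\{N\gamma_i\}(1-\{N\gamma_i\})\le N\gamma_i.$$

For siblings we have $(\xi_u-b_u)(\xi_v-b_v)=0$, so

$$\operatorname{Cov}(\xi_u,\xi_v)=-(a_u-b_u)(a_v-b_v)\le0.$$

Any two distinct leaves descend from siblings $u$ and $v$, one from each. Given $(\xi_u,\xi_v)$, their counts are independent. Their conditional means are affine functions of $\xi_u$ and $\xi_v$, with slopes that are products of coin probabilities. Their covariance is therefore a non-negative multiple of $\operatorname{Cov}(\xi_u,\xi_v)$. Dropping the covariances from the variance gives (5.1). ■

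## 6 Convergence of the KLV particle filters

All coins are independent of $Y$. Distinct words count as distinct sites, even if their positions coincide. For a measure $\nu$ on words we write $\nu(f)\triangleq\sum_\beta\nu(\beta)f(x_\beta)$.

### 6.1 The filter based on the cubature weights

The first filter sends $N$ particles down the cubature tree, with a binary tree inserted between each node and its children. This is a single run of the TBBA on $\mathcal B^n$ with weights $\lambda_\beta$. If $(\xi_\beta)$ is its output, then

$$\tilde\rho_T^{n,N}(\varphi)\triangleq\frac1N\sum_{\beta\in\mathcal B^n}\xi_\beta Z_\beta\,\varphi(x_\beta),\qquad\tilde\pi_T^{n,N}\triangleq\frac{\tilde\rho_T^{n,N}}{\tilde\rho_T^{n,N}(\mathbf 1)}.$$

**Proposition 6.1** *For bounded $\varphi\ge0$,*

$$\|\tilde\rho_T^{n,N}(\varphi)-\bar\rho_T^n(\varphi)\|_2^2\le\frac{e^{HT}}N\|\varphi\|_\infty^2.$$

**Proof.** Condition on $Y$ and apply Lemma 5.1. The left-hand side is at most $N^{-1}\sum_\beta\lambda_\beta\,\mathbb E[Z_\beta^2]\,\varphi(x_\beta)^2$, and $\mathbb E[Z_\beta^2]\le e^{HT}$ by (2.3). ■

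### 6.2 The filter based on the cubature and filtering weights

Let $\nu_0$ be the unit mass at the empty word. For $j=1,\dots,n$, define measures on $\mathcal B^j$ by

$$\mu_j(\beta)\triangleq\nu_{j-1}(\beta-)\,w_{j-1}(x_{\beta-})\,\lambda_{\beta_j},\qquad\nu_j(\beta)\triangleq\mu_j(\mathbf 1)\,\frac{\xi_\beta}N.$$

Here $(\xi_\beta)$ comes from a fresh run of the TBBA on the support of $\mu_j$, with weights $\mu_j/\mu_j(\mathbf 1)$. The binary tree at step $j$ is arbitrary. It may depend on the earlier steps, on $\Delta_0,\dots,\Delta_{j-1}$ and on independent auxiliary randomness, but not on later observations. The second filter of [7] is

$$\hat\rho_T^{n,N}\triangleq\nu_n,\qquad\hat\pi_T^{n,N}\triangleq\frac{\nu_n}{\nu_n(\mathbf 1)}.$$

**Proposition 6.2** *For bounded $\varphi\ge0$,*

$$\|\hat\rho_T^{n,N}(\varphi)-\bar\rho_T^n(\varphi)\|_2^2\le\frac{n\,e^{HT}}N\|\varphi\|_\infty^2.$$

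**Proof.** Put $f_n\triangleq\varphi$ and $f_{j-1}\triangleq w_{j-1}Qf_j$. Then $f_j\geq0$, $\nu_0(f_0)=\bar\rho_T^n(\varphi)$ and $\mu_j(f_j)=\nu_{j-1}(f_{j-1})$. Hence

$$\hat\rho_T^{n,N}(\varphi)-\bar\rho_T^n(\varphi)=\sum_{j=1}^nD_j,\qquad D_j\triangleq\nu_j(f_j)-\mu_j(f_j).$$

Condition on $Y$ and on everything that precedes the coins of step $j$. By Lemma 5.1, $D_j$ is then centred, with variance at most $N^{-1}\mu_j(\mathbf 1)\mu_j(f_j^2)$. In particular, the $D_j$ are orthogonal.

The function $f_j$ depends only on $\Delta_j,\dots,\Delta_{n-1}$, so it is independent of $\mu_j$. Jensen's inequality and (2.3) give

$$\sup_y\mathbb E[f_j(y)^2]\le e^{H(T-t_j)}\|\varphi\|_\infty^2.$$

Likewise, $w_{j-1}$ is independent of $\nu_{j-1}$, and $\nu_j(\mathbf 1)=\mu_j(\mathbf 1)=\nu_{j-1}(w_{j-1})$. By induction,

$$\mathbb E[\mu_j(\mathbf 1)^2]\le e^{H\delta}\,\mathbb E[\nu_{j-1}(\mathbf 1)^2]\le e^{Ht_j}.$$

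Thus $\mathbb E[D_j^2]\le e^{HT}\|\varphi\|_\infty^2/N$ for each $j$. ■

### 6.3 The main result

**Theorem 6.3** *Let $V_0,\dots,V_p\in C_b^\infty$ and $h\in C_b^4$, and let the cubature formula have degree $m\ge3$. There is a constant $C$, depending only on these data and on $T$, such that for all $n,N\ge1$, all $\varphi\in C_b^4$ and all choices of the binary trees described above,*

$$\mathbb E\big|\pi_T(\varphi)-\tilde\pi_T^{n,N}(\varphi)\big|\le C\|\varphi\|_{\infty,4}\left(\frac1{\sqrt N}+\frac1n\right),\tag{6.1}$$

$$\mathbb E\big|\pi_T(\varphi)-\hat\pi_T^{n,N}(\varphi)\big|\le C\|\varphi\|_{\infty,4}\left(\sqrt{\frac nN}+\frac1n\right).\tag{6.2}$$

**Proof.** Adding $\|\varphi\|_\infty$ to $\varphi$ leaves the errors unchanged and at most doubles $\|\varphi\|_{\infty,4}$. We may therefore assume $\varphi\ge0$. Let $\rho'$ be either particle measure, and let $\pi'$ be its normalisation. Then

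$$\pi_T(\varphi)-\pi'(\varphi)=\frac{(\rho_T-\rho')(\varphi)-\pi'(\varphi)\,(\rho_T-\rho')(\mathbf 1)}{\rho_T(\mathbf 1)}.$$

By (2.2), Jensen's inequality and (2.3), $\mathbb E[\rho_T(\mathbf 1)^{-2}]\le e^{3HT}$. The Cauchy–Schwarz inequality gives

$$\mathbb E|\pi_T(\varphi)-\pi'(\varphi)|\le e^{3HT/2}\Big(\|(\rho_T-\rho')(\varphi)\|_2+\|\varphi\|_\infty\|(\rho_T-\rho')(\mathbf 1)\|_2\Big).$$

Insert $\bar\rho_T^n$ in both norms, and apply Theorem 4.1 with Proposition 6.1 or Proposition 6.2. ■

**Remark 6.4** *Since $C_b^{m+2}\subset C_b^4$, the bound (6.1) contains the first assertion of [7, Theorem 6.7]. The bound (6.2) gives the second assertion when $N\ge n^3$, or when its constant is allowed to depend on $n$.*

## 7 The second filter on fine partitions

We now show that the second assertion fails with a constant independent of $n$ and $N$. Write $\eta_j\triangleq\nu_j/\nu_j(\mathbf 1)$ for the empirical measure of the $N$ particles, and $\bar\eta_j\triangleq\mu_j/\mu_j(\mathbf 1)$. The symbols $\operatorname{var}_\eta$ and $\operatorname{cov}_\eta$ denote variance and covariance under a probability measure $\eta$.

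### 7.1 The corrected rate is attained

Let $X$ be a real Brownian motion started at $0$, and take $T=1$ and $h=0$. Use the degree three formula with paths $t\mapsto(t,\pm t)$, so that

$$Qf(y)=\tfrac12f(y+\sqrt\delta)+\tfrac12f(y-\sqrt\delta).$$

Let $N=2^q$. The first $q$ steps are deterministic and leave one particle at each site. Every later step offers $2N$ sites, each with mean count $\frac12$. Use a tree that groups these sites into $N$ pairs, uniformly at random. The TBBA then keeps one site of each pair, by independent fair coins. The sequential routine displayed in [7, Section 5] does exactly this when the sites are listed in uniformly random order.

**Proposition 7.1** *In this example there is an absolute constant $c>0$ such that, whenever $2q\le n\le N/32$,*

$$\mathbb E\big|\pi_T(\sin)-\hat\pi_T^{n,N}(\sin)\big|\ge c\sqrt{n/N}.$$

**Proof.** We have $\pi_T(\sin)=0$ and $Q\sin=\kappa\sin$, where $\kappa\triangleq\cos\sqrt\delta$ satisfies $\kappa^n\ge\frac12$. The process $M_j\triangleq\kappa^{n-j}\eta_j(\sin)$ is a martingale, with $M_q=0$ and $M_n=\hat\pi_T^{n,N}(\sin)$. For $j>q$,

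$$M_j-M_{j-1}=\frac{\kappa^{n-j}}{2N}\sum_{\text{pairs }\{\beta,\beta'\}}\pm(\sin x_\beta-\sin x_{\beta'}),$$

with independent fair signs. So $M_n$ is a sum of at most $nN$ martingale differences, each bounded by $1/N$. Hence $\mathbb E[M_j^2]\le n/N$ for all $j$, and Azuma's inequality gives $\mathbb E[M_n^4]\le C(n/N)^2$.

Averaging over the pairing gives

$$\mathbb E[(M_j-M_{j-1})^2]\ge\frac1{8N}\,\mathbb E[\operatorname{var}_{\bar\eta_j}(\sin)].$$

For $j>n/2$, unbiasedness and the inequality $\cos y\le e^{-y^2/2}$ on $[0,1]$ give

$$\mathbb E[\bar\eta_j(\sin^2)]=\tfrac12\big(1-\cos^j(2\sqrt\delta)\big)\ge\tfrac12(1-e^{-1})>\tfrac14.$$

On the other hand, $\mathbb E[\bar\eta_j(\sin)^2]\le4\,\mathbb E[M_{j-1}^2]\le\frac18$. Summing over $j>n/2$ yields $\mathbb E[M_n^2]\ge n/(128N)$. The result follows from Hölder's inequality, $\mathbb E|M_n|\ge\mathbb E[M_n^2]^{3/2}/\mathbb E[M_n^4]^{1/2}$. ■

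For instance, take $N=n^2$ with $n$ a large power of two. The error is then at least $cn^{-1/2}$, whereas (1.1) would give $O(n^{-1})$.

### 7.2 No choice of trees restores the original rate

Particular trees may do better than (6.2), and we do not determine their optimal rates. None of them achieves (1.1) in general. The likelihood weights fluctuate by order $\sqrt\delta$ at each step, and rounding to integers then reduces the spread of the particles faster than the signal can restore it.

**Theorem 7.2** *Let $k=1$, $h\in C_b^\infty$ and $|h|\le1$. For each fixed $N$ and any choice of the trees in Section 6.2,*

$$\lim_{n\to\infty}\mathbb E\big[\operatorname{var}_{\hat\pi_T^{n,N}}(h)\big]=0.\tag{7.1}$$

*If $h(X_T)$ is not almost surely constant, then the bound (1.1) for $\hat\pi_T^{n,N}$ fails for at least one of the test functions $h$ and $h^2$.*

An example is a real Brownian signal with $h=\sin$.

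**Proof.** Fix $\varepsilon>0$ and put $v_j\triangleq\mathbb E[\operatorname{var}_{\eta_j}(h)]$. In this proof, constants may depend on $N$ and $\varepsilon$, and $\delta$ is small in terms of them. Let $\mathbb E^*$ and $\operatorname{Var}^*$ denote mean and variance over the coins of step $j+1$.

*Step 1. A recursion for $v_j$.* Put $\eta_j^w(f)\triangleq\eta_j(w_jf)/\eta_j(w_j)$, so that $\bar\eta_{j+1}(f)=\eta_j^w(Qf)$. For $|f|\le1$, consider

$$G(a,b)\triangleq\frac{\eta_j(fe^{ah-bh^2/2})}{\eta_j(e^{ah-bh^2/2})}.$$

Its derivatives are centred moments under the tilted probability, so $|\partial_bG|\le1$ and $|\partial_a^2G|\le2$. Taylor's formula gives

$$\big|\eta_j^w(f)-\eta_j(f)-\Delta_j\operatorname{cov}_{\eta_j}(f,h)\big|\le\Delta_j^2+\delta.\tag{7.2}$$

The increment $\Delta_j$ is independent of $\eta_j$, and $Qf=f+O(\delta)$ for $f=h,h^2$ by Lemma 3.1. For these two functions, therefore, $\mathbb E[\bar\eta_{j+1}(f)\mid\eta_j]=\eta_j(f)+O(\delta)$. Jensen's inequality now gives $\mathbb E[\operatorname{var}_{\bar\eta_{j+1}}(h)]\le v_j+C\delta$. Since the TBBA is unbiased,

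$$v_{j+1}\le v_j+C\delta-\mathbb E\big[\operatorname{Var}^*(\eta_{j+1}(h))\big].\tag{7.3}$$

*Step 2. A lower bound for the resampling variance.* Suppose that $\operatorname{var}_{\eta_j}(h)\ge\varepsilon$ and $\sqrt\delta\le\Delta_j\le2\sqrt\delta$. The values of $h$ at the particles have range at least $\sqrt\varepsilon$, so two consecutive values differ by at least $g\triangleq\sqrt\varepsilon/N$. Let $A$ be the set of occupied sites above this gap, and let $S$ be the total count given to their children.

We have $g/(2N)\le\operatorname{cov}_{\eta_j}(\mathbf 1_A,h)\le1$ and $\mathbb E^*[S]=N\eta_j^w(\mathbf 1_A)$. By (7.2), for small $\delta$,

$$\tfrac14g\sqrt\delta\le\mathbb E^*[S]-N\eta_j(A)\le\tfrac12.$$

Both $S$ and $N\eta_j(A)$ are integers. An integer-valued variable with mean $a$ has variance at least $\{a\}(1-\{a\})$, so $\operatorname{Var}^*(S)\ge g\sqrt\delta/8$.

Because the counts have a fixed sum, they satisfy the Yates–Grundy identity [18]:

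$$\operatorname{Var}^*\Big(\sum_\beta\xi_\beta y_\beta\Big)=-\sum_{\{\beta,\beta'\}}\operatorname{Cov}^*(\xi_\beta,\xi_{\beta'})\,(y_\beta-y_{\beta'})^2.$$

Every covariance here is non-positive, by Lemma 5.1. A child lies within $C\sqrt\delta$ of its parent, so the values of $h$ at the children of $A$ exceed those at the other children by at least $g/2$. Comparing the identity for $y_\beta=h(x_\beta)$ with that for $y_\beta=\mathbf 1_A(\beta-)$, we obtain

$$\operatorname{Var}^*(\eta_{j+1}(h))\ge\frac{g^2}{4N^2}\operatorname{Var}^*(S)\ge\frac{g^3\sqrt\delta}{32N^2}.$$

*Step 3. Conclusion.* The event $\{\sqrt\delta\le\Delta_j\le2\sqrt\delta\}$ has a fixed positive probability and is independent of $\eta_j$. The event $\{\operatorname{var}_{\eta_j}(h)\ge\varepsilon\}$ has probability at least $v_j-\varepsilon$, since the variance is at most $1$. Thus (7.3) yields, for some $c>0$,

$$v_{j+1}-\varepsilon\le(1-c\sqrt\delta)(v_j-\varepsilon)+C\delta.$$

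Since $v_0=0$, induction gives $v_n\le\varepsilon+C\sqrt\delta/c$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves (7.1).

If $h(X_T)$ is not almost surely constant, then $\sigma\triangleq\mathbb E[\operatorname{var}_{\pi_T}(h)]>0$, because the weight in (2.2) is strictly positive. By (7.1) and $|h|\le1$, for every $N$,

$$\liminf_{n\to\infty}\Big(\mathbb E\big|\pi_T(h^2)-\hat\pi_T^{n,N}(h^2)\big|+2\,\mathbb E\big|\pi_T(h)-\hat\pi_T^{n,N}(h)\big|\Big)\ge\sigma.$$

If (1.1) held for both $h$ and $h^2$, the left-hand side would be $O(N^{-1/2})$. This is impossible, since $\sigma$ does not depend on $N$. ■
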